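# Minimal cuts determine the expressivity of variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressivity of a variational quantum algorithm (VQA) can be measured by the covering number of the states that its ansatz prepares. The known general bounds count trainable gates, ignore where they act, and can be far from tight. Here we determine the logarithm of the covering number, up to a polylogarithmic factor, for every ansatz built from freely trainable gates on qubits. Partition the gates into blocks, charge $2^b$ for a block whose boundary crosses $b$ wires, and let $\mu$ be the least total charge. We prove that the logarithm of the covering number is $\tilde\Theta(\mu)\ln(1/\epsilon)$ for all $\epsilon\le1/400$. No assumption is made on geometry, depth or gate size, and $\mu$ can be approximated classically in polynomial time. The same quantity gives the maximal rank of the quantum Fisher information, the number of gates to which the ansatz can be compressed, and the number of copies needed to learn its output.

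*Introduction.*—The choice of ansatz decides which solutions a variational quantum eigen-solver (VQE) or a quantum neural network (QNN) can reach. Du, Tu, Yuan and Tao [1] proposed to measure this expressivity by a covering number. Building on Ref. [2], they bounded its logarithm by $\mathcal O(4^kN_{gt}\ln(N_{gt}/\epsilon))$ for $N_{gt}$ trainable gates on at most $k$ qubits each. They left lower bounds open, and they pointed to the dependence of expressivity on the location of the gates as a long-standing problem.

Several lines of work bear on these questions. Ref. [3] extended the upper bound to trainable channels. Ref. [4] obtained matching bounds for learning states of $G$ gates, where the positions of the gates are free to vary. For a fixed layout, Refs. [5–7] use the rank of a Jacobian or of the quantum Fisher information, which is evaluated numerically or bounded from above. Ref. [8] bounds this rank from below by the number of successive blocks that contain a full light cone. This loses a factor of order $N^2$ for an $N$-qubit brickwork; see also Ref. [9]. Robust lower bounds, with a loss polynomial in $N$, are known for standard random circuits [10]. Refs. [11–13] study the dimension, gauge freedom and tomography of tensor-network states. To our knowledge, none of these results answers the following question: '*Which property of the layout of an arbitrary ansatz determines its expressivity, and can it be computed efficiently?*'

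Here we show that the answer is a minimum over cuts of the circuit graph. That one cut bounds one Schmidt rank is well known [14]. A lower bound on the covering number needs much more, since a single circuit must nearly saturate many cuts at once. On qubits these demands can conflict, because no four-qubit state is maximally entangled across all three of its balanced cuts [15]. Losing a fixed fraction of a bit per cut wire would cost a power of $\mu$. We prove that the conflicts cost only a polylogarithmic factor.

*Expressivity of VQA.*—An *architecture* $\mathcal A$ consists of $N$ qubits and a nonempty list of $N_{gt}$ gates. Gate $v$ is an arbitrary unitary on a prescribed set $S_v$ of at least two qubits, and different gates are trained independently. Each qubit is either *fresh*, meaning that it starts in $|0\rangle$, or a *data* qubit that carries an input.

Let $|\Omega\rangle$ be the state in which fresh qubits are in $|0\rangle$ and each data qubit forms a Bell pair with its own reference qubit. The set of output states is
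$$\mathcal S=\{\hat U(\boldsymbol\theta)|\Omega\rangle:\boldsymbol\theta\in\Theta\}.$$
When all qubits are fresh, this is the search space of VQE. We use the trace distance, which is half the largest energy difference over Hamiltonians of norm one.

**Definition 1** (Covering number). $\mathcal N(\mathcal S,\epsilon)$ is the least size of a subset of $\mathcal S$ that comes within trace distance $\epsilon$ of every state in $\mathcal S$.

The *circuit graph* has one vertex for each gate and one outer vertex $o$. Its edges are the wire segments. Output wires and the input wires of data qubits are attached to $o$. The input wires of fresh qubits are deleted. For a set $B$ of gates, the *boundary* $\partial(B)$ is the number of edges with exactly one end in $B$.

**Definition 2** (Cut capacity). The cut capacity of $\mathcal A$ is
$$\mu=\mu(\mathcal A)=\min_{\Pi}\sum_{B\in\Pi}2^{\partial(B)},\tag{1}$$
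where $\Pi$ ranges over all partitions of the gates.

Throughout, $c$ and $C$ denote positive absolute constants. Our main result is proved in Appendix A.

**Theorem 1.** *For every architecture and every $0<\epsilon\le1/400$,*
$$\frac{c\,\mu}{\ln^{16}\mu}\,\ln\frac1\epsilon\ \le\ \ln\mathcal N(\mathcal S,\epsilon)\ \le\ 2\mu\ln\frac{5\mu}{\epsilon}.\tag{2}$$

The partition into single gates gives $\mu\le4^kN_{gt}$ and recovers the scaling of Ref. [1]. Theorem 1 says that, up to logarithms, parameter counting fails for only one reason: many parameters can sit behind a small cut. The gap between the two sides of Eq. (2) has no separate dependence on $N$, $N_{gt}$ or $k$.

As an example, take one gate on $m$ fresh qubits. Precede it by $e\le m$ two-qubit gates, which couple $e$ of these qubits to distinct fresh partners. There are $m+e$ edge-disjoint paths from the large gate to $o$, and the whole circuit has boundary $m+e$. Hence $\mu=2^{m+e}$. Each added two-qubit gate doubles the cut capacity, although it barely changes the parameter count.

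The measure can be evaluated without simulating the circuit, as shown in Appendix B.

**Proposition 1.** *A partition whose cost in Eq. (1) is at most $(1+\ln N_{gt})\mu$ can be found deterministically in time polynomial in the parameter count $\sum_v4^{|S_v|}$.*

The lower bound in Theorem 1 rests on the following statement, whose proof is given in Appendix C.

**Theorem 2.** *For every architecture, $\mathcal S$ contains a family*
$$U_0\,e^{i\theta_RQ_R}\cdots e^{i\theta_1Q_1}|\Omega\rangle,\qquad\boldsymbol\theta\in\mathbb R^R,\qquad R\ge\frac{c\,\mu}{\ln^{15}\mu},$$
*where $U_0$ is a Clifford unitary, the $Q_j$ are Pauli strings, and $|\Omega\rangle,Q_1|\Omega\rangle,\dots,Q_R|\Omega\rangle$ are orthonormal.*

**Remark.** The idea of finding independent directions at a Clifford circuit comes from Ref. [8]. Our task is to find nearly $\mu$ of them in an arbitrary layout. We divide the circuit into regions of logarithmic boundary. Where qubits are plentiful, many regions can be given private supplies of entanglement. Where qubits are scarce, random gates work, because few regions can be affected by the stabilizers of the input.

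*Expressivity of quantum neural networks.*—Let $V(\boldsymbol\theta)$ be the isometry from the data qubits to the output. A QNN computes $h(\rho)=\mathrm{Tr}(OV\rho V^\dagger)$. The cut capacity replaces the gate count in the generalization bounds of Refs. [1,3]. This corollary and the next are proved in Appendix D.

**Corollary 1.** *Let the loss be $L_1$-Lipschitz with values in $[0,C_1]$, and let $0<\delta<1$. With probability at least $1-\delta$ over $n$ independent examples, every hypothesis has generalization error*
$$\mathcal O\left(L_1\|O\|\sqrt{\frac{\mu\ln\mu}{n}}+C_1\sqrt{\frac{\ln(2/\delta)}{n}}\right).$$

When all qubits carry data and $O=|0\rangle\langle0|^{\otimes N}$, the operators $\hat U^\dagger O\hat U$ are the output states of the reversed architecture with fresh inputs. Theorem 1 then determines the covering number of the QNN hypothesis space from both sides.

*Expressivity of variational quantum eigen-solvers.*—Several other measures of the size of an ansatz agree with $\mu$. Tildes hide powers of $\ln\mu$, and in (iii) also of $\ln(1/\epsilon)$.

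**Corollary 2.** *Suppose that all qubits are fresh.*

*(i) The maximal rank of the quantum Fisher information matrix is $\tilde\Theta(\mu)$.*

*(ii) Every state in $\mathcal S$ can be prepared exactly with $\mathcal O(\mu)$ two-qubit gates, using ancillas. Some state in $\mathcal S$ needs $\tilde\Omega(\mu)$ two-qubit gates, with any layout and any ancillas, even to trace distance $10^{-3}$.*

*(iii) For $\epsilon\le1/400$, learning an unknown state of $\mathcal S$ to trace distance $\epsilon$ with probability $2/3$ takes $\tilde\Theta(\mu/\epsilon^2)$ copies.*

*Discussion and conclusions.*—One efficiently approximable function of the layout governs the expressivity of an ansatz, from infinitesimal to constant accuracy. The lower bounds are asymptotic, and we have not optimized the powers of the logarithm. We do not know whether the Fisher rank is always $\Theta(\mu)$. The proofs use noiseless, freely trainable gates, and they do not give a lower bound for QNNs with a local observable. Restricted gate types, shared parameters and tensor networks without a time direction also remain open.

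## Appendix A: Proof of Theorem 1

Like every cut function, $\partial$ satisfies
$$\begin{aligned}\partial(B)+\partial(B')&\ge\partial(B\cup B')+\partial(B\cap B'),\\ \partial(B)+\partial(B')&\ge\partial(B\setminus B')+\partial(B'\setminus B).\end{aligned}\tag{A1}$$

**Lemma 1.** *Any cover of the gates can be turned into a partition by shrinking its members, without increasing any boundary. In particular, Eq. (1) may be minimized over covers.*

*Proof.* Suppose that $B$ and $B'$ overlap. By the second inequality in (A1), removing the overlap from one of them does not increase its boundary. Repeat, and discard empty sets. ∎

*Proof of Theorem 1.* *The upper bound.* Fix an optimal partition. Contracting the gates of a block $B$ gives a tensor with $2^{\partial(B)}$ entries, each of modulus at most one. Divide the range of each entry into squares of side $\epsilon/(2\mu)$. From every resulting cell that contains a realizable tensor, choose one. Together these choices give at most $(5\mu/\epsilon)^{2\mu}$ circuits.

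The isometry $V$ is linear in each block tensor. The coefficient of one entry is the rest of the circuit with basis bras and kets on the boundary edges, so it has norm at most one. Replacing the blocks one at a time therefore changes $V$ by at most $\sum_B2^{\partial(B)}\epsilon/\mu=\epsilon$ in operator norm. This argument works for every $\epsilon\le1$.

*The lower bound.* Take the family of Theorem 2, with $1\le R\le\mu$, and omit $U_0$. Fix $0<\delta\le1/100$. Put $\theta_j=\alpha\xi_j$, where $\alpha=\delta/\sqrt R$ and $\xi\in\{\pm1\}^R$ is uniform. The Fourier expansion of the state in $\xi$ is
$$|\phi_\xi\rangle=a|\Omega\rangle+ia\tan\alpha\sum_j\xi_jQ_j|\Omega\rangle+|r_\xi\rangle,\qquad a=\cos^R\alpha\ge0.99.$$
By Parseval's identity, $\mathbb E\|r_\xi\|^2=\Pr[\mathrm{Bin}(R,\sin^2\alpha)\ge2]\le\delta^4/2$. Call $\xi$ *good* if $\|r_\xi\|\le\delta/20$. This has probability at least $0.98$.

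If good vectors $\xi,\xi'$ differ in at least $R/4$ places, then $\|\phi_\xi-\phi_{\xi'}\|\ge0.89\delta$. Their trace distance is at least
$$\big\||\phi_\xi\rangle\langle\phi_\xi|\Omega\rangle-|\phi_{\xi'}\rangle\langle\phi_{\xi'}|\Omega\rangle\big\|\ge0.89a\delta-0.1\delta\ge0.75\delta.\tag{A2}$$
A Hamming ball of radius $R/4$ has probability at most $e^{-R/8}$. Greedy selection with $\delta=1/100$ gives $e^{R/10}$ states at mutual distance at least $0.0075$. Hence $\ln\mathcal N(\mathcal S,\epsilon)\ge R/10$, which proves the claim for $\epsilon\ge(20R^2)^{-2}$.

For smaller $\epsilon$, let $F_j(\boldsymbol\theta)=\mathrm{Im}\,\langle\Omega|Q_j|\phi_{\boldsymbol\theta}\rangle\langle\phi_{\boldsymbol\theta}|\Omega\rangle$. The Jacobian of $F$ at zero is the identity, and all second derivatives are at most $4$ in modulus. On the cube $\|\boldsymbol\theta\|_\infty\le1/(8R^2)$, the trace distance is therefore at least
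$$\|F(\boldsymbol\theta)-F(\boldsymbol\theta')\|_2\ge\tfrac12\|\boldsymbol\theta-\boldsymbol\theta'\|_2.$$
A grid of spacing $5\epsilon$ gives $\mathcal N(\mathcal S,\epsilon)\ge(20R^2\epsilon)^{-R}\ge\epsilon^{-R/2}$. ∎

## Appendix B: Proof of Proposition 1

We use the enumeration of important cuts [16, Sec. 8.2]. Given a gate $v$ and an integer $b$, it lists at most $4^b$ sets of gates, in time $4^b$ times a polynomial. Every connected set of gates $B\ni v$ with $\partial(B)\le b$ is contained in a listed set whose boundary is no larger.

Splitting a block into connected components does not increase its cost. So there is an optimal partition into connected blocks, each of boundary at most $b=\lfloor\log_2\sum_v4^{|S_v|}\rfloor$. The listed sets, taken over all $v$, thus contain a cover of cost $\mu$. The greedy algorithm for weighted set cover [17] loses a factor of at most $1+\ln N_{gt}$. Lemma 1 turns its output into a partition. ∎

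## Appendix C: Proof of Theorem 2

**Reduction to two-qubit gates.** Replace each gate $v$ by repeated sweeps of two-qubit gates along a path through $S_v$. Use more than $\mu$ sweeps, and enough to realize every unitary on $S_v$ [18]. This preserves $\mathcal S$ and does not increase the cut capacity.

Nor does it decrease it. An optimal partition of the new circuit cuts at most $\mu$ edges, so each original gate has a sweep inside a single block. Assign the gate to that block. The original edges correspond to edge-disjoint paths between the chosen sweeps and $o$, so no boundary increases. From now on, all gates act on two qubits.

**Syndromes.** Time $t$ means just after gate $t$. Modulo phases, the Pauli strings on a set $K$ of qubits form a symplectic space $\mathcal P_K\cong\mathbb F_2^{2|K|}$, with symplectic group $\mathrm{Sp}(K)$. An *assignment* chooses a Clifford unitary for every gate. Let $G_v$ be the matrix that pulls strings back through gate $v$. The *syndrome* of a string $P$ at time $t$ is
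$$\pi G_1\cdots G_tP,$$
where $\pi$ is the quotient by the $\mathsf Z$ operators of the fresh qubits. Strings at time zero with different syndromes send $|\Omega\rangle$ to orthogonal vectors.

Consider all strings supported on the two qubits of a gate, just before that gate. Let $\Sigma(\mathcal A)\ge4$ be the largest number of distinct syndromes among them, over all assignments. A rotation generated by such a string can be absorbed into its gate. We can therefore take $R=\Sigma(\mathcal A)-1$, and it suffices to prove
$$\Sigma(\mathcal A)\ge c\,\mu/\ln^{15}\mu.\tag{C1}$$

**Subcircuits.** Let $\mathrm{in}(B)$ count the edges that enter $B$ in the direction of time. Let $\mathrm{fr}(B)$ count the fresh qubits whose first gate is in $B$. Exactly $\mathrm{in}(B)+\mathrm{fr}(B)$ edges leave $B$, so
$$\partial(B)=2\,\mathrm{in}(B)+\mathrm{fr}(B).\tag{C2}$$
The $\partial(B)$ *input generators* of $B$ are $\mathsf X$ and $\mathsf Z$ on each entering edge, and $\mathsf X$ on each of these fresh qubits.

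We also regard $B$ as an architecture, in which every entering edge is a separate data qubit. It has at most $\partial(B)$ qubits, and the boundaries of its subsets are unchanged. This defines $\mu(B)$ and $\Sigma(B)$. Finally, put
$$\kappa(B)=\min_{Y\supseteq B}\partial(Y).$$
This function is monotone, and it is submodular by (A1). Call $B$ *linked* if $\kappa(B)=\partial(B)$.

**Regions.** Let $D=C_0\lceil\log_2\mu\rceil$, where the constant $C_0$ is fixed in Sec. C.5. Among partitions whose blocks all have boundary at most $D$, choose one of least total boundary. An optimal partition in Eq. (1) is a candidate, so this total is at most $\mu$. Split the blocks into connected components, which preserves the total, and call these *regions*. They have two properties.

- **(R1)** Every region is linked.
- **(R2)** A set $Y$ with $\partial(Y)\le D$ meets at most $2D$ regions.

For (R1), a superset with smaller boundary would give a better partition by Lemma 1. For the same reason, the regions contained in $Y$ have total boundary at most $D$. Every other region that meets $Y$ contains a boundary edge of $Y$, which gives (R2).

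The proof uses four lemmas, whose proofs follow in Secs. C.1–C.5.

**Lemma 2.** *Any assignment on a set $W$ of gates extends to $\mathcal A$ so that the syndromes of the input generators of $W$ have rank at least $\kappa(W)$. If $W$ is linked, then $\Sigma(\mathcal A)\ge\Sigma(W)$.*

**Lemma 3.** *Every architecture $\mathcal B$ on $m$ qubits satisfies $\mu(\mathcal B)\le Cm^{10}\,\Sigma(\mathcal B)$.*

**Lemma 4.** *Let $\mathcal T$ be a nonempty family of disjoint linked sets, each of boundary $f\ge1$. Suppose that every set $Y$ meets at most $\Lambda\,\partial(Y)$ of them, where $\Lambda\ge1$. Then some subfamily $\mathcal F$ with $|\mathcal F|\ge|\mathcal T|/(18\Lambda f^2)$ has a union $F$ with $\kappa(F)=f|\mathcal F|$.*

**Lemma 5.** *Let $0<h\le\mu$. Suppose that a nonempty set $W$ contains $n\ge24D\,\partial(W)$ regions $B$ with $\mu(B)\ge h$. Then $\Sigma(W)\ge c\,nh/D^4$.*

*Proof of Theorem 2.* The regions satisfy $\mu\le\sum_B\mu(B)$ and $4\le\mu(B)\le2^D$. Group them by $\partial(B)$ and $\lfloor\log_2\mu(B)\rfloor$. We obtain a family $\mathcal T$ with a common boundary $f\le D$, and a number $h\le\mu$, such that $\mu(B)\ge h$ on $\mathcal T$ and
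$$|\mathcal T|\,h\ge\mu/(2D^2).\tag{C3}$$
Let $\tau(Y)$ count the members of $\mathcal T$ that meet $Y$. Put $\Lambda=48D$ and choose $W$, possibly empty, to maximize $\tau(W)-\Lambda\partial(W)$. Then $W$ is linked and $\tau(W)\ge\Lambda\partial(W)$.

Suppose first that $\tau(W)>|\mathcal T|/2$. Regions are connected, so $W$ contains at least $\tau(W)-\partial(W)\ge\tau(W)/2\ge24D\,\partial(W)$ members of $\mathcal T$. Lemmas 2 and 5 give $\Sigma(\mathcal A)\ge c|\mathcal T|h/D^4$.

Otherwise, at least half of the members avoid $W$. The number of those that meet a given set $Y$ is
$$\tau(W\cup Y)-\tau(W)\le\Lambda\big(\partial(W\cup Y)-\partial(W)\big)\le\Lambda\,\partial(Y).$$
Lemma 4 gives a subfamily $\mathcal F$ of size at least $c|\mathcal T|/D^3$. Since $\kappa(F)=f|\mathcal F|\ge\partial(F)$, the set $F$ is linked and no edge joins two members of $\mathcal F$. As an architecture, $F$ is thus a disjoint union. Lemmas 2 and 3 give
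$$\Sigma(\mathcal A)\ge\Sigma(F)\ge\sum_{B\in\mathcal F}(\Sigma(B)-1)\ge c|\mathcal T|h/D^{13}.$$
In both cases, (C3) yields (C1). ∎

### C.1 Proof of Lemma 2

We adapt the network-coding algorithm of Ref. [19] to symplectic gates. Let a source supply one unit to each fresh qubit and two units to each data qubit. Give every wire capacity two in the direction of time, and make $W$ the sink. By (C2), the cut with sink side $Y\supseteq W$ has capacity $\partial(Y)$. Hence there is an integral flow of value $\kappa(W)$, with no flow leaving $W$.

On each segment that carries $0$, $1$ or $2$ units, select the subspace $0$, $\langle\mathsf X\rangle$ or $\langle\mathsf X,\mathsf Z\rangle$, respectively. We choose the gates in time order and keep the following invariant. The syndrome map is injective on the direct sum of the subspaces selected on the current segments and on the segments that have already entered $W$. This holds initially, and gates in $W$ preserve it.

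Consider a gate outside $W$ that carries $j$ units. Let $L\subseteq\mathbb F_2^4$ consist of the strings on its inputs whose syndromes are spanned by those of all the other selected subspaces in the invariant. Then $\dim L\le4-j$. Enlarge $L$ to dimension $4-j$. We need a gate that pulls the selected output space back to a complement of $L$.

For $j\ne2$, the group $\mathrm{Sp}_4(\mathbb F_2)$ is transitive on $j$-dimensional subspaces. For $j=2$ there are two orbits, the nondegenerate planes and the isotropic planes. Every plane has a complement in each orbit:

| $L$ | Nondegenerate complement | Isotropic complement |
|---|---|---|
| $\langle\mathsf X_1,\mathsf Z_1\rangle$ | $\langle\mathsf X_2,\mathsf Z_2\rangle$ | $\langle\mathsf X_1\mathsf X_2,\mathsf Z_1\mathsf Z_2\rangle$ |
| $\langle\mathsf Z_1,\mathsf Z_2\rangle$ | $\langle\mathsf X_1,\mathsf Z_1\mathsf X_2\rangle$ | $\langle\mathsf X_1,\mathsf X_2\rangle$ |

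This proves the first claim. If $W$ is linked, all its input generators receive independent syndromes. The syndrome of a string in the architecture $W$ is its expansion in these generators. Distinct syndromes in $W$ therefore remain distinct in $\mathcal A$. ∎

### C.2 Two lemmas on random Clifford gates

The first lemma couples the Pauli Markov chain of Ref. [20] to a biased walk of the kind used in Ref. [21]. It is an instance of strong stationary duality [22].

**Lemma 6.** *Pull a uniformly random nonidentity string on a set $J$ back through independent uniform two-qubit Cliffords. The set $J$ can be updated along the way so that, given its history, the string is always uniform among the nonidentity strings on $J$. The set changes exactly at gates with one qubit in $J$. At each such step it gains the other qubit of the gate, with conditional probability at least $4/5$, and otherwise loses the first.*

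*Proof.* Gates inside or outside $J$ preserve uniformity. Consider a gate on $a\in J$ and $b\notin J$. If the string acts on $\{a,b\}$, add $b$. Otherwise add $b$ with probability $1/5$, and remove $a$ with probability $4/5$.

Put $p=1/(4^{|J|}-1)$. Each nonidentity string on $J\cup\{b\}$ occurs together with the addition of $b$ with probability $p/5$, since $3p/15=p/5$. Each one on $J\setminus\{a\}$ occurs together with the removal of $a$ with probability $4p/5$. An addition has total probability $(4^{|J|+1}-1)p/5\ge4/5$. ∎

A *slab* is a set $K$ of qubits together with a time interval in which no gate joins $K$ to its complement. We identify it with the gates that act inside $K$ during the interval. Its boundary is at most $2|K|$.

**Lemma 7.** *In a nonempty slab on $m$ qubits, one can mark $M\ge1$ gates so that the following hold.*

*(a) The slab has a cover by subsets of total cost at most $10mM$.*

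*(b) Fix any $M'$ of the marks. Choose independent uniform Cliffords, and an independent uniform nonidentity string $P_v$ on the inputs of each of these marks. With probability at least $1/2$, the pull-backs of the $P_v$ to the start of the slab take at least $M'/(14m)$ values.*

*Proof.* Scan the gates in order. Mark a gate unless it belongs to a sub-slab, on some set $J$, that already holds $4^{|J|}$ marks. No sub-slab ever exceeds this number. Call a sub-slab *full* if it attains it and its interval is maximal for $J$. The full sub-slabs and the single marked gates cover the slab.

Charge the cost of a full sub-slab to the later half of its marks, two units each. Let $v$ be such a mark. The gates of the sub-slab up to $v$ connect $J$. Otherwise $J$ would split into two parts holding at most $4^{|J_1|}+4^{|J_2|}\le4^{|J|}/2$ marks up to $v$.

Thus $J$ is the component containing $S_v$ in the interaction graph of a time window that ends at $v$. These components are nested, so $v$ is charged at most $m$ times. The total cost is at most $(2m+16)M\le10mM$, which proves (a).

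For (b), apply Lemma 6 to $P_v$. Given the history of $J$, its pull-back through an earlier mark $u$ equals $P_u$ with probability $1/(4^{|J|}-1)$ if $S_u\subseteq J$, and zero otherwise. A period of constant $J$ is a sub-slab, so its marks contribute at most $4/3$ in total.

The size of $J$ starts at two, never exceeds $m$, and has drift at least $3/5$ per step. The expected number of periods is therefore at most $5m/3$. So the expected number of ordered pairs of marks with equal pull-backs, including the diagonal, is at most $7mM'$. Markov's inequality and Cauchy–Schwarz prove (b). ∎

### C.3 Proof of Lemma 3

We divide the circuit into polynomially many slabs. At the start of any one of them, we will be able to supply maximal entanglement in a nearly random Clifford frame.

**Epochs.** The transvections $1+p\,\omega(p,\cdot)$ generate $\mathrm{Sp}_4(\mathbb F_2)$, where $\omega$ is the symplectic form. Fix a word $p_1,\dots,p_r$ such that
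$$G(z)=\prod_i\big(1+z_i\,p_i\,\omega(p_i,\cdot)\big)$$
ranges over the whole group for $z\in\mathbb F_2^r$. Give every gate its own variables $z$, with values in the algebraic closure of $\mathbb F_2$. Let $\mathcal V_t$ be the Zariski closure of the products $G_1\cdots G_t$.

These varieties are irreducible, increase with $t$, and have dimension at most $4m^2$. So they change at no more than $4m^2$ gates, which we call *exceptional*. The remaining gates form $\mathcal O(m^2)$ runs, called *epochs*.

Fix an epoch that starts at time $s_0$. For a subspace $E\subseteq\mathbb F_2^{2m}$, let $\mathrm{rk}(E)$ be the maximal rank of $\pi A|_E$ over $A\in\mathcal V_{s_0}$. It has two properties.

First, $\mathcal V_{s_0}G=\mathcal V_{s_0}$ for any product $G$ of Cliffords on gates of the epoch. Indeed, the variety does not grow during the epoch, and $G$ has finite order. Hence $\mathrm{rk}(GE)=\mathrm{rk}(E)$.

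Second, $\mathrm{rk}(E)$ is attained by an assignment of the first $s_0$ gates. Each variable enters through a perturbation of rank at most one, so every minor is multilinear. A nonzero multilinear polynomial is nonzero at some point with coordinates in $\{0,1\}$.

**Windows.** Let $\mathcal C_t$ be the set of products $G_{s_0+1}\cdots G_t$ obtained from assignments. These sets increase with $t$ and have at most $2^{4m^2}$ elements. For any connected graph on a set $K$ of qubits, each element of $\mathrm{Sp}(K)$ is a product of at most $\Delta=\mathcal O(m^3)$ Cliffords on its edges. To see this, use $\mathcal O(m^2)$ two-qubit gates [23] and route them by swaps.

Starting at $s=s_0$, take the longest *window* $(s,t]$ in the epoch with
$$|\mathcal C_t|\le\Big(1+\frac1{2\Delta}\Big)|\mathcal C_s|.$$
Declare the next gate exceptional, and start again after it. Each epoch has $\mathcal O(m^5)$ windows. The connected components of the interaction graph of a window define slabs. In total, the circuit is divided into $\mathcal O(m^8)$ slabs and exceptional gates.

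Consider one such slab $B$, on the component $K$ of the window $(s,t]$. A Clifford $G$ on a gate of the window satisfies $\mathcal C_sG\subseteq\mathcal C_t$, so $|\mathcal C_sG\setminus\mathcal C_s|\le|\mathcal C_s|/(2\Delta)$. Telescoping gives $|\mathcal C_sg\setminus\mathcal C_s|\le|\mathcal C_s|/2$ for all $g\in\mathrm{Sp}(K)$. By averaging, there is an $A\in\mathcal C_s$ such that
$$Ag\in\mathcal C_s\quad\text{for at least half of all }g\in\mathrm{Sp}(K).\tag{C4}$$

**Counting syndromes.** Put $f=\kappa(B)$. The input generators of $B$ are strings on $K$ at time $s$. Since $\mathcal V_s=\mathcal V_{s_0}$, Lemma 2 gives $\mathrm{rk}(\mathcal P_K)\ge f$. By the two properties above, we can assign the first $s_0$ gates so that the syndrome map has rank at least $f$ on $A\mathcal P_K$.

By Lemma 7, we can assign the gates of $B$ so that its $M$ marks give $q\ge M/(14m)$ distinct strings at time $s$. Insert $Ag$ between times $s_0$ and $s$, with $g$ uniform in $\mathrm{Sp}(K)$. Any two of the strings then have the same syndrome with probability at most $2^{-f}$. By (C4), some realizable $g$ has at most $2(q+q^22^{-f})$ ordered pairs with equal syndromes. Hence
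$$\Sigma(\mathcal B)\ge\tfrac14\min(q,2^f).$$
On the other hand, $B$ can be covered at cost $\min(10mM,2^f)\le560m^2\Sigma(\mathcal B)$. An exceptional gate costs at most $16$. Summing and applying Lemma 1 proves the claim. ∎

### C.4 Proof of Lemma 4

We use a cut inequality related to the monogamy of holographic mutual information [24]. Given sets $Y_1,\dots,Y_r$, let $U_i$ consist of the gates that lie only in $Y_i$. Let $L_j$ consist of those that lie in at least $j$ of the sets. Then
$$\sum_i\partial(Y_i)\ge\sum_i\partial(U_i)+\sum_{j=3}^r\partial(L_j).\tag{C5}$$
To check this, take an edge whose ends have different membership sets $I,I'\subseteq\{1,\dots,r\}$, of sizes $s\le s'$. It contributes $|I\triangle I'|$ on the left. On the right it contributes
$$\mathbf 1_{s=1}+\mathbf 1_{s'=1}+(s'-2)_+-(s-2)_+.$$
This equals $2$ when $s=s'=1$, and is at most $s'-s$ otherwise. So (C5) holds.

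Choose $\mathcal F$ maximal subject to $\kappa(F)=f|\mathcal F|$. It is nonempty, since each member of $\mathcal T$ is linked. Let $\tau(Y)$ count the members that meet $Y$, and choose $Y\supseteq F$ to minimize $\partial(Y)-\tau(Y)/(2\Lambda)$. Then $Y$ is linked, and
$$\partial(Y)\le2f|\mathcal F|,\qquad\tau(Y)\le2\Lambda f|\mathcal F|.$$

Let $B\in\mathcal T$ avoid $Y$. Maximality and submodularity give
$$\kappa(Y\cup B)-\kappa(Y)\le\kappa(F\cup B)-\kappa(F)\le f-1.$$
So some $Y_B\supseteq Y\cup B$ has $\partial(Y_B)\le\partial(Y)+f-1$. By the choice of $Y$, this set meets at most $2\Lambda(f-1)$ members that avoid $Y$.

Join two such members if either meets the set $Y_B$ of the other. This graph has average degree at most $4\Lambda(f-1)$. By Turán's theorem, it has an independent set $B_1,\dots,B_r$ with $r\ge(|\mathcal T|-\tau(Y))/(4\Lambda f)$.

Apply (C5) to the sets $Y_{B_i}$. We have $U_i\supseteq B_i$ and $L_j\supseteq Y$, and the sets $B_i$ and $Y$ are linked. Therefore
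$$r\big(\partial(Y)+f-1\big)\ge rf+(r-2)\partial(Y),$$
which gives $r\le2\partial(Y)\le4f|\mathcal F|$. It follows that $|\mathcal T|\le2\Lambda f|\mathcal F|+16\Lambda f^2|\mathcal F|\le18\Lambda f^2|\mathcal F|$. ∎

### C.5 Proof of Lemma 5

Work in the architecture $W$. Choose independent uniform Cliffords for all gates. Precede them by a layer of independent uniform single-qubit Cliffords, which can be absorbed into the gates afterwards.

The *trail* of a string is the set of earlier gates on whose qubits it acts nontrivially as it is pulled back. Put $\ell=\lceil\log_2\mu\rceil$ and $w=20\ell$. We first prove two estimates for a fixed nonidentity string $P$ at time $t$.

- **(E1)** If $P$ has weight greater than $w$, its syndrome is zero with probability at most $\mu^{-11}$.
- **(E2)** Let $P$ have weight at most $w+2$, and fix $s\le t$. With probability at most $\mu^{-11}$, its trail in $(s,t]$ meets more than $2D$ regions and its weight at time $s$ is at most $w+2$. For $s=0$, the same bound holds with the last condition replaced by zero syndrome.

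The strings with zero syndrome form an isotropic subspace, whose law is invariant under single-qubit Cliffords. If $P$ has weight $x$, this subspace contains at most $2^x$ of the $3^x$ strings with the same support. The probability in (E1) is thus at most $(2/3)^w\le\mu^{-11}$.

For (E2), replace $P$ by a uniform nonidentity string on its support. This costs a factor of at most $4^{w+2}$ in probability. Apply Lemma 6, and suppose that $J$ makes at most $L$ steps. The gates that touch $J$ contain the trail. Their boundary consists of at most three edges for each step, and the segments in $J$ at the two ends of the interval. It is therefore at most $2(w+2)+4L$. If this is at most $D$, (R2) applies.

By the Azuma–Hoeffding inequality, the probability that $J$ makes a $j$-th step and then has size below $j/5$ is at most $e^{-0.08j}$. A uniform nonidentity string on $x$ qubits has weight at most $w+2$ with probability at most $2\cdot3^{w+2}2^{-x}$. At time zero, it has zero syndrome with probability at most $2^{-x}$. So both probabilities in (E2) are at most
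$$4^{w+2}\Big(\sum_{j>L}e^{-0.08j}+2\cdot3^{w+2}2^{-L/5}\Big).$$
This is below $\mu^{-11}$ when $L$ is a large enough constant multiple of $\ell$. We fix $C_0$ so that $D\ge2(w+2)+4L$.

**Marks.** Let $B$ be one of the $n$ regions. At most $2D$ of its gates touch its boundary or receive a fresh qubit. Treat each of these as a slab. Between two consecutive ones, the qubits whose current segment has both ends in $B$ define another slab. Thus $B$ is a union of at most $4D$ slabs, each on at most $D$ qubits.

By Lemmas 1 and 7(a), one of these slabs has at least $M=\lceil h/(40D^2)\rceil$ marks. Keep $M$ of them, with random strings $P_v$ as in Lemma 7. There are at most $\mu^2$ marks in all.

For marks $u<v$, let $P_{v\to u}$ be $P_v$ pulled back to time $u-1$, and put $E_{uv}=P_{v\to u}P_u$. The pair *collides* if $E_{uv}$ has zero syndrome. This string is independent of the gates before $u$ and of the initial layer. By (E1), (E2) and a union bound, the following hold for all colliding pairs, except with probability $3\mu^{-7}$:

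1. $E_{uv}$ has weight at most $w$.
2. The trail of $E_{uv}$ meets at most $2D$ regions.
3. The trail of $P_v$, back to and including gate $u$, meets at most $2D$ regions.

Call a region *rich* if its marks give at least $M/(14D)$ distinct strings at the start of their slab. By Lemma 7(b), at least $n/4$ regions are rich with probability at least $1/3$. Fix an outcome with this property and properties 1–3.

**Regions affected by stabilizers.** Scan the colliding pairs in decreasing order of $u$. Retain a pair if the pull-back of $E_{uv}$ to time zero is linearly independent of those already retained. These vectors lie in $\ker\pi$, so at most $\mathrm{fr}(W)\le\partial(W)$ pairs are retained.

Call a region *spoiled* if, for some retained pair, it contains $u$ or meets the trail of $E_{uv}$. By property 2, at most $(2D+1)\partial(W)\le n/8$ regions are spoiled.

Let $u<v$ collide, where $u$ lies in an unspoiled region $B$ whose chosen slab is on $K$. We claim that $E_{uv}$ is the identity on $K$. By the order of the scan, $E_{uv}$ is a product of retained strings $E_{u'v'}$ with $u'\ge u$, pulled back to time $u-1$. In fact $u'>u$, since $B$ is unspoiled. Every segment of $K$ at time $u-1$ starts in $B$ or ends at $u$. A factor acting on such a segment would therefore have a trail that meets $B$. This is excluded, which proves the claim.

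The claim has two consequences. First, if $v$ is in the same slab as $u$, then $P_{v\to u}=P_u$. Distinct strings in an unspoiled region thus have distinct syndromes.

Second, $u$ always lies on the trail of $P_v$. For a given syndrome, apply property 3 to the first and last marks that have it. All earlier unspoiled marks with this syndrome lie on that part of the trail of the last one. So each syndrome occurs in at most $2D+1$ unspoiled regions.

At least $n/8$ regions are rich and unspoiled. We conclude that
$$\Sigma(W)\ge\frac n8\cdot\frac{M}{14D(2D+1)}\ge\frac{c\,nh}{D^4}.\qquad∎$$

## Appendix D: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The net in Appendix A approximates $V$ to within $\epsilon$ in operator norm. It therefore approximates every hypothesis to within $2\|O\|\epsilon$ on all inputs. Dudley's entropy integral bounds the Rademacher complexity by
$$\frac{C\|O\|}{\sqrt n}\int_0^1\sqrt{2\mu\ln(5\mu/\epsilon)}\,d\epsilon=\mathcal O\Big(\|O\|\sqrt{\mu\ln\mu/n}\Big).$$
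The generalization error is at most $2L_1$ times this complexity plus $3C_1\sqrt{\ln(2/\delta)/(2n)}$, as in Ref. [1]. ∎

*Proof of Corollary 2.* (i) The Fisher rank is the rank of the differential of the map from parameters to pure states. This map factors through the $\mu$ complex entries of the block tensors, so the rank is at most $2\mu$. Theorem 2 gives a point of rank at least $R$.

(ii) Take an optimal partition, and let $B$ be a block of boundary $f$. View it as a process with a memory that initially holds its fresh qubits. The process has $f$ events, each of which receives or emits one qubit. We compress the memory, as for quantum combs [25].

After $j$ events, the memory holds at most $f-j$ qubits, because each must still be emitted. It also lies in a fixed subspace of dimension at most $2^j$, spanned by the vectors obtained from basis values of the first $j$ edges. It can thus be encoded in $\min(j,f-j)$ qubits. The passage to the next encoding extends to a unitary on at most two more qubits. This takes $\mathcal O(4^{\min(j,f-j)})$ two-qubit gates [18]. The sum over $j$ is $\mathcal O(2^f)$. Running all blocks in the original time order uses $\mathcal O(\mu)$ gates.

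For the lower bound, discard idle qubits, so that $N\le\mu$. The outputs of all circuits with $G$ two-qubit gates have a $10^{-3}$-net of size $e^{\mathcal O(G\ln(G+N))}$, obtained by discretizing the gates and listing their positions. Appendix A gives $e^{R/10}$ states at mutual distance at least $0.0075$. Hence $G\ln(G+N)=\Omega(R)$.

(iii) For the upper bound we follow Ref. [4]. Classical shadows estimate $M$ observables of bounded Frobenius norm to error $\epsilon/10$ from $\mathcal O(\ln M/\epsilon^2)$ copies [26]. Take an $\epsilon/10$-net of $\mathcal S$, and estimate the optimal rank-one test for each pair of its states. Output a net state that matches all estimates to within $\epsilon/5$. The nearest net state qualifies, and any qualifying state is within $\epsilon/2$ of the unknown one.

For the lower bound, use the states $\phi_\xi$ of Appendix A with $\delta=3\epsilon$. By (A2), a successful learner locates $\xi$ to Hamming distance less than $R/4$ with probability at least $0.64$. Such a ball has probability at most $\min(1/2,e^{-R/8})$, so Fano's inequality requires information $\Omega(R)$.

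The average of the states $\phi_\xi$ is obtained by applying each $Q_j$ independently with probability $\sin^2\alpha$. Its entropy is therefore $\mathcal O(\epsilon^2\ln(R/\epsilon))$. By Holevo's bound, $\Omega\big(R/(\epsilon^2\ln(R/\epsilon))\big)$ copies are needed. ∎
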